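# A Short Derivation of the Exact Distributions of Tests on a Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Bodnar and Reiß on testing a factor model, namely the exact densities of their marginal test statistics under the null hypothesis and under every alternative. Each statistic is a multiple of a ratio $U/W$ of independent variables, where $W$ and $U+W$ are residual sums of squares of two nested regressions. Both are scaled *central* $\chi^2$-variables, even under the alternative. The law of $U$ is therefore found by dividing two Laplace transforms, and the hypergeometric density follows from the binomial series. No Wishart theory, noncentral distribution or integration over a noncentrality parameter is needed. The same division yields the high-dimensional limits and corrects three of those stated under the alternative.

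## 1 Introduction

Factor models with observable factors are a standard description of the dependence between asset returns (see, e.g., Ross [14], Fama and French [3]). For a $p$-dimensional observation $\mathbf X_t$ and a $K$-dimensional factor $\mathbf f_t$, the model reads
$$\mathbf X_t=\mathbf B\mathbf f_t+\mathbf u_t,\qquad t=1,\ldots,T.\tag{1}$$
Throughout, $\mathbf f_t\sim\mathcal N_K(\mathbf 0,\boldsymbol\Sigma_f)$ and $\mathbf u_t\sim\mathcal N_p(\mathbf 0,\boldsymbol\Sigma_u)$ are all independent, both covariance matrices are positive definite, $p\ge2$, and $T\ge p+K$.

Let $\boldsymbol\Omega=(\omega_{ij})$ be the precision matrix of $\mathbf Y_t=(\mathbf X_t^\top,\mathbf f_t^\top)^\top$. The factors explain all dependence within $\mathbf X_t$ exactly when the leading $p\times p$ block $\boldsymbol\Omega_{11}$ is diagonal. Bodnar and Reiß [2] test this property entry by entry and column by column. Their main result is the exact distribution of the test statistics for arbitrary $\boldsymbol\Omega$. It appears as their Theorems 1 and 2 and, in its most general form, as their Lemma 2. Their proof uses the distribution theory of partitioned inverse Wishart matrices and then integrates a noncentral $\mathcal F$-density against a Wishart density.

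Up to a change of variable, the density they obtain is the one found by Fisher [4] for the multiple correlation coefficient. Simpler derivations of Fisher's law have a long history (see Moran [11], Gurland [5], Lee [9], Williams [16], and the books of Anderson [1, Section 4.4] and Muirhead [12, Section 5.2]). The shortest route known to us writes the statistic as a multiple of a ratio $U/W$ and has five steps:

1. Show that $W$ is $\chi^2$-distributed and independent of $U$.
2. Show that $U$ is noncentral $\chi^2$ given the regressors, and obtain the transform or the Poisson expansion of that law.
3. Find the distribution of the random noncentrality parameter.
4. Average over this distribution.
5. Convert the resulting series into the density of $U/W$.

Conditioning and averaging in this way is still the method in use (see, e.g., Lin et al. [10, Lemma 3]).

The contribution of this note is to remove steps 2–4. The variable $U+W$ is itself the residual sum of squares of a correctly specified normal regression. Hence step 1, applied a second time, gives its law, and one division gives the law of $U$.

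The formulas reached along the way are classical. For the transform of $U$, see Gurland [5] and Gurland and Asiribo [6]. For the negative binomial mixture, see [12] and Poitevineau and Lecoutre [13]. Reading mixture weights off a transform is also standard (e.g., Siriteanu et al. [15]). The idea of dividing transforms is borrowed from the textbook derivation of the law of the sample variance (Hogg et al. [7, Section 3.6]). There the two $\chi^2$-variables have the same scale, whereas here the ratio of their scales carries the whole effect of the alternative. We have not seen the non-null law derived in this way. However, the text of [16] was not available to us, so an overlap with it cannot be excluded.

Section 2 explains the argument and states the two lemmas on which it rests. Section 3 presents the exact distributions, Section 4 their high-dimensional limits, and Section 5 a summary. All proofs are collected in the appendix, and none relies on a result of [2].

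## 2 Mathematical Motivation of the Proof

The first lemma is the basic fact of normal regression, written in terms of precision matrices. Rows of a data matrix are regarded as vectors in $\mathbb R^T$.

**Lemma 1.** *Let $\mathbf Y$ be an $r\times T$ matrix, $r\le T$, with independent $\mathcal N_r(\mathbf 0,\boldsymbol\Omega^{-1})$ columns, and put $\mathbf V=(v_{ij})=(\mathbf Y\mathbf Y^\top)^{-1}$. Let $\mathbf y$ be the $j$th row, $\mathbf Z$ the matrix of the other rows, and $\mathbf P$ the orthogonal projection onto their span. Then*
$$\frac{\omega_{jj}}{v_{jj}}=\omega_{jj}\|\mathbf y-\mathbf P\mathbf y\|^2\sim\chi^2_{T-r+1},$$
*and this variable is independent of $(\mathbf Z,\mathbf P\mathbf y)$.*

A normal sample remains normal when some of its rows are deleted. Lemma 1 therefore applies both before and after we drop the regressors under test, whether or not the null hypothesis holds. The second lemma shows that this information determines the law of the $\mathcal F$-ratio.

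Write $F_{q,m}$ for the density of the $\mathcal F_{q,m}$-distribution and $(a)_k=\Gamma(a+k)/\Gamma(a)$. The hypergeometric function is ${}_2F_1(a,b,c;z)=\sum_{k\ge0}\frac{(a)_k(b)_k}{(c)_k}\frac{z^k}{k!}$. For $x>0$, $\lambda\ge0$ and $n=q+m$, define
$$\varphi_{q,m,\lambda}(x)=F_{q,m}(x)\,(1+\lambda)^{-n/2}\;{}_2F_1\Big(\frac n2,\frac n2,\frac q2;\ \frac{qx}{m+qx}\,\frac{\lambda}{1+\lambda}\Big).\tag{2}$$
In particular, $\varphi_{q,m,0}=F_{q,m}$.

**Lemma 2.** *Let $q,m\ge1$ and $\lambda\ge0$. Suppose that $U\ge0$ and $W$ are independent, with*
$$W\sim\chi^2_m\qquad\text{and}\qquad U+W\sim(1+\lambda)\chi^2_{q+m}.\tag{3}$$
*Then $\dfrac{U/q}{W/m}$ has density $\varphi_{q,m,\lambda}$.*

## 3 Small Sample Distributions

From now on,
$$\mathbf Y=(\mathbf Y_1,\ldots,\mathbf Y_T),\qquad\mathbf V=(v_{ij})=(\mathbf Y\mathbf Y^\top)^{-1},\qquad m=T-K-p+1,$$
and $\mathbf V_{11}$ is the leading $p\times p$ block of $\mathbf V$. If an intercept is added to (1) and the data are centred, an orthogonal transformation of $\mathbb R^T$ leads back to this setting with $T-1$ in place of $T$.

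### 3.1 Statistic Based on One Non-Diagonal Element

For $1\le j<i\le p$, the hypothesis $H_{0,ij}:\omega_{ij}=0$ is tested in [2] by
$$T_{ij}=m\,\frac{g_{ij}^2}{1-g_{ij}^2},\qquad g_{ij}=\frac{v_{ij}}{\sqrt{v_{ii}v_{jj}}}.$$

**Theorem 1** ([2, Theorem 1]). *In the normal model (1):*

*(a) $T_{ij}$ has density $\varphi_{1,m,\lambda_{ij}}$, where $\lambda_{ij}=\omega_{ij}^2/(\omega_{ii}\omega_{jj}-\omega_{ij}^2)$.*

*(b) If $H_{0,ij}$ is true, then $T_{ij}\sim\mathcal F_{1,m}$.*

### 3.2 Statistic Based on a Product of Diagonal Elements

Let $\omega_{jj}^{(-)}$ and $v_{jj}^{(-)}$ be the $j$th diagonal elements of $\boldsymbol\Omega_{11}^{-1}$ and $\mathbf V_{11}^{-1}$. The hypothesis $H_{0,j}:\omega_{jj}\omega_{jj}^{(-)}=1$ is tested by
$$T_j=\frac m{p-1}\big(v_{jj}v_{jj}^{(-)}-1\big).$$

**Theorem 2** ([2, Theorem 2]). *In the normal model (1):*

*(a) $T_j$ has density $\varphi_{p-1,m,\lambda_j}$, where $\lambda_j=\omega_{jj}\omega_{jj}^{(-)}-1$.*

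*(b) If $H_{0,j}$ is true, then $T_j\sim\mathcal F_{p-1,m}$.*

### 3.3 Statistic for a General Linear Hypothesis

Let $\mathbf v_j$ be the $j$th column of $\mathbf V_{11}$ without $v_{jj}$, and let $\mathbf V_{(j)}$ be $\mathbf V_{11}$ without its $j$th row and column. Put $\mathbf Q_j=\mathbf V_{(j)}-\mathbf v_j\mathbf v_j^\top/v_{jj}$. Define $\boldsymbol\omega_j$ and $\boldsymbol\Xi_j$ from $\boldsymbol\Omega_{11}$ in the same way as $\mathbf v_j$ and $\mathbf Q_j$. For a fixed $q\times(p-1)$ matrix $\mathbf L$ of rank $q$, set
$$Z_j=\frac mq\,\frac{(\mathbf L\mathbf v_j)^\top(\mathbf L\mathbf Q_j\mathbf L^\top)^{-1}\mathbf L\mathbf v_j}{v_{jj}},\qquad
\lambda_{\mathbf L}=\frac{(\mathbf L\boldsymbol\omega_j)^\top(\mathbf L\boldsymbol\Xi_j\mathbf L^\top)^{-1}\mathbf L\boldsymbol\omega_j}{\omega_{jj}}.$$

**Theorem 3** ([2, Lemma 2]). *In the normal model (1):*

*(a) $Z_j$ has density $\varphi_{q,m,\lambda_{\mathbf L}}$.*

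*(b) If $\mathbf L\boldsymbol\omega_j=\mathbf 0$, then $Z_j\sim\mathcal F_{q,m}$.*

In [2], the index $q$ in part (b) is misprinted as $p-1$.

## 4 High-Dimensional Asymptotic Distributions

The results of this section are by-products and are not needed for Theorems 1–3. Let $T-K\to\infty$, with $p$, $K$ and $\boldsymbol\Omega$ allowed to vary. As in [2], there are two regimes:

- **(A)** $p/(T-K)\to c\in(0,1)$;
- **(B)** $T-K-p\to d<\infty$.

### 4.1 Limits of $T_{ij}$

**Theorem 4.** *In the normal model (1):*

*(a) If $H_{0,ij}$ is true, then $T_{ij}\xrightarrow{d}\chi^2_1$ in regime (A) and $T_{ij}\xrightarrow{d}\mathcal F_{1,d+1}$ in regime (B).*

*(b) If $\lambda_{ij}\to\ell\in(0,\infty)$, then in regime (A)*
$$\sqrt{T_{ij}}-\sqrt{(m+1)\lambda_{ij}}\xrightarrow{d}\mathcal N(0,1+\ell),$$
*while in regime (B) the limit law of $T_{ij}$ has density $\varphi_{1,d+1,\ell}$.*

The square of the displayed difference thus tends to $(1+\ell)\chi^2_1$, rather than to $\chi^2_1$ as stated in [2, Theorem 4(b)]. The $\mathcal F$-limit stated there for regime (B) also fails, as shown after the proof.

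### 4.2 Limits of $T_j$

**Theorem 5.** *In the normal model (1), let $\lambda_j\to\ell\in[0,\infty)$ and put $c_T=(p-1)/(T-K)$.*

*(a) In regime (A),*
$$\sqrt{p-1}\,\Big(T_j-1-\frac{\lambda_j}{c_T}\,\frac{m\,v_{jj}}{\omega_{jj}}\Big)\xrightarrow{d}\mathcal N\Big(0,\ \frac2{1-c}+\frac{4\ell+2\ell^2}{c}\Big).$$

*(b) In regime (B), $T_j\xrightarrow{d}(1+\ell)(d+1)/\chi^2_{d+1}$.*

This agrees with [2, Theorem 5] under the null hypothesis and in regime (B). Under the alternative in regime (A), the statement in [2] centres with $c$ instead of $c_T$ and lacks the term $2\ell^2/c$. That term is lost when the random noncentrality parameter is replaced by its limit. For a related central limit theorem without normality, see Zheng et al. [17].

## 5 Summary

The exact distributions in [2] follow from one regression lemma used twice, a quotient of Laplace transforms, and the binomial series. The argument covers every alternative, every matrix $\mathbf L$ of full row rank, and every $T\ge p+K$. It also gives the high-dimensional limits from the ordinary central limit theorem.

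The two remaining theorems of [2] do not depend on these distributions and are not treated here. Their Theorem 3 is a scale invariance property, and their Theorem 6 is taken from Jiang and Yang [8].

## 6 Appendix

We use the formula for the inverse of a partitioned matrix. If $\mathbf A$ is positive definite and its index set is split into $C$ and $J$, then
$$\{(\mathbf A^{-1})_{CC}\}^{-1}=\mathbf A_{CC}-\mathbf A_{CJ}(\mathbf A_{JJ})^{-1}\mathbf A_{JC}.\tag{4}$$

### Proof of Lemma 1

The rows $\mathbf y_1,\ldots,\mathbf y_r$ are almost surely linearly independent. Formula (4) with $\mathbf A=\mathbf Y\mathbf Y^\top$ and $C=\{j\}$ gives
$$1/v_{jj}=\mathbf y^\top\mathbf y-\mathbf y^\top\mathbf P\mathbf y=\|\mathbf y-\mathbf P\mathbf y\|^2,$$
where $\mathbf P=\mathbf 0$ if $r=1$.

Given $\mathbf Z$, the vector $\mathbf y$ is normal with covariance matrix $\omega_{jj}^{-1}\mathbf I_T$. Its mean $-\sum_{i\ne j}(\omega_{ij}/\omega_{jj})\mathbf y_i$ lies in the range of $\mathbf P$. Hence, given $(\mathbf Z,\mathbf P\mathbf y)$, the vector $\sqrt{\omega_{jj}}\,(\mathbf y-\mathbf P\mathbf y)$ is standard normal in the kernel of $\mathbf P$, which has dimension $T-r+1$. The conditional law of its squared length is therefore $\chi^2_{T-r+1}$, whatever the value of $(\mathbf Z,\mathbf P\mathbf y)$. ∎

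### Proof of Lemma 2

Put $n=q+m$, $\theta=\lambda/(1+\lambda)$ and $z=(1+2s)^{-1}$ for $s\ge0$. By independence and the binomial series,
$$\mathrm E\,e^{-sU}=\frac{\mathrm E\,e^{-s(U+W)}}{\mathrm E\,e^{-sW}}=\frac{\{1+2(1+\lambda)s\}^{-n/2}}{(1+2s)^{-m/2}}=z^{q/2}\Big(\frac{1-\theta}{1-\theta z}\Big)^{n/2}=\sum_{k\ge0}\pi_k\,z^{q/2+k},$$
where $\pi_k=(1-\theta)^{n/2}(n/2)_k\,\theta^k/k!$. These weights are nonnegative and sum to one, and $z^{q/2+k}$ is the Laplace transform of $\chi^2_{q+2k}$. By uniqueness of Laplace transforms, the law of $U$ is the mixture of the laws $\chi^2_{q+2k}$ with weights $\pi_k$.

The ratio of independent $\chi^2_{q+2k}$- and $\chi^2_m$-variables has density
$$h_k(w)=\frac{\Gamma(n/2+k)}{\Gamma(q/2+k)\Gamma(m/2)}\,\frac{w^{q/2+k-1}}{(1+w)^{n/2+k}}=h_0(w)\,\frac{(n/2)_k}{(q/2)_k}\Big(\frac w{1+w}\Big)^k.$$
Hence $U/W$ has density
$$\sum_{k\ge0}\pi_kh_k(w)=h_0(w)\,(1-\theta)^{n/2}\,{}_2F_1\Big(\frac n2,\frac n2,\frac q2;\frac{\theta w}{1+w}\Big).$$
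The change of variable $w=qx/m$ gives (2). ∎

### Proof of Theorems 1 and 2

Fix $j$ and a set $J$ of $q$ indices with $j\notin J$. For a positive definite matrix $\mathbf A=(a_{ik})$, put
$$\tilde a_{jj}=a_{jj}-\mathbf A_{jJ}(\mathbf A_{JJ})^{-1}\mathbf A_{Jj},\qquad\Lambda(\mathbf A)=\frac{a_{jj}}{\tilde a_{jj}}-1\ge0.$$
We show, for every positive definite $\boldsymbol\Omega$, that
$$\frac mq\,\Lambda(\mathbf V)\quad\text{has density}\quad\varphi_{q,m,\Lambda(\boldsymbol\Omega)}.\tag{5}$$

Delete from $\mathbf Y$ the rows indexed by $J$. By (4), in the reduced sample $v_{jj}$ and $\omega_{jj}$ are replaced by $\tilde v_{jj}$ and $\tilde\omega_{jj}$. Let $\mathbf P$ and $\tilde{\mathbf P}$ be the projections of Lemma 1 for the full and the reduced sample, so that $\tilde{\mathbf P}=\tilde{\mathbf P}\mathbf P$. Set
$$W=\omega_{jj}\|\mathbf y-\mathbf P\mathbf y\|^2,\qquad U=\omega_{jj}\|\mathbf P\mathbf y-\tilde{\mathbf P}\mathbf y\|^2.$$

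Lemma 1 for the full sample gives $W=\omega_{jj}/v_{jj}\sim\chi^2_m$. It also shows that $W$ is independent of $U$, which is a function of $(\mathbf Z,\mathbf P\mathbf y)$. Pythagoras' theorem and Lemma 1 for the reduced sample give
$$U+W=\omega_{jj}\|\mathbf y-\tilde{\mathbf P}\mathbf y\|^2=\frac{\omega_{jj}}{\tilde v_{jj}}\sim\frac{\omega_{jj}}{\tilde\omega_{jj}}\,\chi^2_{m+q}.$$
Thus (3) holds with $\lambda=\Lambda(\boldsymbol\Omega)$, and $U/W=v_{jj}/\tilde v_{jj}-1=\Lambda(\mathbf V)$. Lemma 2 proves (5).

For Theorem 1, take $J=\{i\}$. Then $\Lambda(\mathbf V)=g_{ij}^2/(1-g_{ij}^2)$ and $\Lambda(\boldsymbol\Omega)=\lambda_{ij}$.

For Theorem 2, take $J=\{1,\ldots,p\}\setminus\{j\}$. Applying (4) to $\mathbf V_{11}$ and $\boldsymbol\Omega_{11}$ gives $\Lambda(\mathbf V)=v_{jj}v_{jj}^{(-)}-1$ and $\Lambda(\boldsymbol\Omega)=\lambda_j$.

In both theorems, part (b) is the case $\lambda=0$. ∎

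### Proof of Theorem 3

This is (5) in other coordinates. Extend $\mathbf L$ to $p+K$ columns by inserting zero columns at position $j$ and at the last $K$ positions. Choose an invertible matrix $\mathbf M$ whose first row is the $j$th unit vector and whose next $q$ rows are those of the extended $\mathbf L$.

Passing to the normal sample $(\mathbf M^\top)^{-1}\mathbf Y$ replaces $\mathbf V$ by $\mathbf M\mathbf V\mathbf M^\top$ and $\boldsymbol\Omega$ by $\mathbf M\boldsymbol\Omega\mathbf M^\top$. The leading block of $\mathbf M\mathbf V\mathbf M^\top$ of order $q+1$ is
$$\begin{pmatrix}v_{jj}&\mathbf b^\top\\ \mathbf b&\mathbf C\end{pmatrix},\qquad\mathbf b=\mathbf L\mathbf v_j,\quad\mathbf C=\mathbf L\mathbf V_{(j)}\mathbf L^\top.$$
Put $\beta=\mathbf b^\top\mathbf C^{-1}\mathbf b$. Since $\mathbf L\mathbf Q_j\mathbf L^\top=\mathbf C-\mathbf b\mathbf b^\top/v_{jj}$ maps $\mathbf C^{-1}\mathbf b$ to $(1-\beta/v_{jj})\mathbf b$, we obtain
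$$\frac qm\,Z_j=\frac{\beta}{v_{jj}-\beta}=\Lambda(\mathbf M\mathbf V\mathbf M^\top),$$
where $\Lambda$ is formed with the index $1$ and the set $J=\{2,\ldots,q+1\}$. The same computation gives $\lambda_{\mathbf L}=\Lambda(\mathbf M\boldsymbol\Omega\mathbf M^\top)$. Now (5) yields (a), and (b) is the case $\lambda_{\mathbf L}=0$. ∎

### Proof of Theorem 4

We begin with a limit that also serves for Theorem 5. Let $U,W$ be as in Lemma 2, with $n=q+m\to\infty$, $q/n\to\gamma\in[0,1)$ and $\lambda\to\ell$. The variables
$$\xi=\frac{U-q-n\lambda}{\sqrt n},\qquad\eta=\frac{W-m}{\sqrt n}$$
are independent. By (3) and the central limit theorem, $\xi+\eta\xrightarrow{d}\mathcal N(0,2(1+\ell)^2)$ and $\eta\xrightarrow{d}\mathcal N(0,2(1-\gamma))$. Dividing the characteristic functions gives
$$(\xi,\eta)\xrightarrow{d}\mathcal N\big(0,\,2\gamma+4\ell+2\ell^2\big)\otimes\mathcal N\big(0,\,2-2\gamma\big).\tag{6}$$
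Moreover, $W/m\to1$ in probability.

For $T_{ij}=mU/W$ we have $q=1$, $n=m+1$, $\gamma=0$ and $\lambda=\lambda_{ij}$. Part (a) follows from Theorem 1(b). For part (b) in regime (A), (6) gives
$$\frac{T_{ij}-n\lambda}{\sqrt n}=\frac mW\Big(\xi+\frac1{\sqrt n}-\frac{n\lambda}m\,\eta\Big)\xrightarrow{d}\mathcal N\big(0,4\ell(1+\ell)\big).$$
It remains to divide by $(\sqrt{T_{ij}}+\sqrt{n\lambda})/\sqrt n$, which tends to $2\sqrt\ell$ in probability. In regime (B), eventually $m=d+1$. The densities in Theorem 1(a) then converge pointwise, and Scheffé's lemma applies. ∎

*Remark.* Fix $\lambda>0$ and $m=d+1$. The second assertion of [2, Theorem 4(b)] amounts to $mD/W\sim\mathcal F_{1,m}$, where $D=(\sqrt U-\sqrt{n\lambda})^2$. The characteristic function $2^{it}\Gamma(m/2+it)/\Gamma(m/2)$ of $\ln W$ has no zeros, so this would force $D\sim\chi^2_1$. Since $U\le(\sqrt D+\sqrt{n\lambda})^2$, we would get $\mathrm E\,e^{t(U+W)}<\infty$ for all $t<1/2$. This contradicts (3).

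### Proof of Theorem 5

Here $q=p-1$, $n=T-K$, $q/n=c_T$ and $W=\omega_{jj}/v_{jj}$. The statistic in (a) equals
$$\frac mW\Big(\frac{\xi}{\sqrt{c_T}}-\frac{\sqrt{c_T}}{1-c_T}\,\eta\Big).$$
By (6) with $\gamma=c$, its limit is centred normal with variance
$$\frac{2c+4\ell+2\ell^2}{c}+\frac{2c}{1-c}=\frac2{1-c}+\frac{4\ell+2\ell^2}{c}.$$

In regime (B), eventually $m=d+1$, and $q/n\to1$. By (3), $U/q=(U+W)/q-W/q\to1+\ell$ in probability. Since $T_j=(U/q)(m/W)$, part (b) follows. ∎

## References

[1] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed., Wiley, 2003.

[2] T. Bodnar and M. Reiß, Exact and asymptotic tests on a factor model in low and large dimensions with applications, *J. Multivariate Anal.* 150 (2016), 125–151; arXiv:1407.0471.

[3] E. F. Fama and K. R. French, Common risk factors in the returns on stocks and bonds, *J. Financial Econ.* 33 (1993), 3–56.

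[4] R. A. Fisher, The general sampling distribution of the multiple correlation coefficient, *Proc. Roy. Soc. London A* 121 (1928), 654–673.

[5] J. Gurland, A relatively simple form of the distribution of the multiple correlation coefficient, *J. Roy. Statist. Soc. B* 30 (1968), 276–283.

[6] J. Gurland and O. Asiribo, On the distribution of the multiple correlation coefficient and the kinked chi-square random variable, *Statist. Sinica* 1 (1991), 493–502.

[7] R. V. Hogg, J. W. McKean and A. T. Craig, *Introduction to Mathematical Statistics*, 6th ed., Prentice Hall, 2005.

[8] T. Jiang and F. Yang, Central limit theorems for classical likelihood ratio tests for high-dimensional normal distributions, *Ann. Statist.* 41 (2013), 2029–2074.

[9] Y.-S. Lee, Some results on the sampling distribution of the multiple correlation coefficient, *J. Roy. Statist. Soc. B* 33 (1971), 117–130.

[10] Y. Lin, Z. Zhou, S. Shi and X. Sun, Projection-based partial correlation inference beyond sparsity, arXiv:2611.13657, 2026.

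[11] P. A. P. Moran, The distribution of the multiple correlation coefficient, *Proc. Cambridge Philos. Soc.* 46 (1950), 521–522.

[12] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[13] J. Poitevineau and B. Lecoutre, Implementing Bayesian predictive procedures: the K-prime and K-square distributions, arXiv:1003.4890, 2010.

[14] S. A. Ross, The arbitrage theory of capital asset pricing, *J. Econom. Theory* 13 (1976), 341–360.

[15] C. Siriteanu, S. Kuriki, D. Richards and A. Takemura, Chi-square mixture representations for the distribution of the scalar Schur complement in a noncentral Wishart matrix, arXiv:1512.08159, 2015.

[16] E. J. Williams, A simple derivation of the distribution of the multiple correlation coefficient, *Comm. Statist. Theory Methods* 7 (1978), 1413–1420.

[17] S. Zheng, D. Jiang, Z. Bai and X. He, Inference on multiple correlation coefficients with moderately high dimensional data, *Biometrika* 101 (2014), 748–754.
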